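# On Known Inputs, the Impact of Differential Privacy on Fairness Scales as the Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangold, Perrot, Bellet and Tommasi proved that, for classifiers with Lipschitz margins, $p$ parameters and $n$ training records, differential privacy changes group fairness by $\widetilde O(\sqrt p/n)$. We study how far this bound can be improved. When the possible inputs of the model form a known finite set, we show that the optimal rate under $(\epsilon,\delta)$-differential privacy is $\widetilde\Theta(p^{1/4}/n)$, where the size of the set enters only through logarithms. The upper bound needs no linearity or smoothness, and the lower bound holds for every private algorithm. For arbitrary inputs, the upper bound holds with an additive term that does not depend on the margins, and this term cannot be reduced. Under concentrated differential privacy, in contrast, $\sqrt p/n$ is optimal even on known inputs.

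## 1 Introduction

Differential privacy can cost more accuracy on some groups than on others (Bagdasaryan et al., 2019). Mangold et al. (2023) gave a general limit on this effect. Let $h^*$ minimize a $\Lambda$-Lipschitz, $\mu$-strongly convex empirical risk. They showed that output perturbation changes the fairness level $F_k$ of group $k$ by at most

$$\widetilde O\Big(\chi_k\,\frac{\Lambda\sqrt p}{\mu n\epsilon}\Big),\tag{1}$$

where $\chi_k$ is a weighted average of the inverse margins of $h^*$.

Up to logarithms, the second factor in (1) is the distance between the private model and $h^*$. No private algorithm can make this distance smaller in general (Bun et al., 2014; Bassily et al., 2014). Fairness, however, only depends on the margins of the model. This leaves open whether a private model can be far from $h^*$ and still have almost the same margins, when these are arbitrary Lipschitz functions of the parameters.

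**Contributions.** We show that it can, and we identify the optimal exponent. The main idea is to smooth each margin, take its tangent plane at $h^*$, and evaluate this plane at the output perturbation model. The resulting number is close to the margin of $h^*$, but it is much less sensitive to the data. We then fit a private model to these numbers. Our results are the following.

- We replace $\sqrt p$ by $p^{1/4}$ in (1) when the inputs are known. For arbitrary inputs, this costs an additive $\widetilde O(p/(n_1\epsilon))$, where $n_1$ is the size of the smallest group (Corollary 4.3).
- We prove a matching $p^{1/4}$ lower bound, on instances where $h^*$ is perfectly accurate and fair. The two bounds also match at every level of smoothness of the margins (Theorem 5.2).
- We show that $\sqrt p$ is necessary under concentrated differential privacy (Theorem 5.3), and that the additive term is necessary for arbitrary inputs (Theorem 5.4).

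**Related work.** Conflicts between privacy and fairness were established by Cummings et al. (2019), Feldman (2020) and Sanyal et al. (2022), and Tran et al. (2021) analyzed group excess risks. These works do not give optimal rates in terms of the margins of a stable reference model.

Our algorithm is a form of teacher–student learning (Papernot et al., 2017; Bassily et al., 2018) with one stable teacher. Dwork and Feldman (2018) privatize a single prediction of such a teacher with dimension-free noise. By composition, $N$ predictions cost a factor $\sqrt N$, and generic query release (Roth and Roughgarden, 2010; Dwork et al., 2010) only brings this back to $\widetilde O(\sqrt p)$. Post-processing a noisy model meets the same barrier, since estimating a Lipschitz function of a Gaussian mean can cost a factor $\sqrt p$ (see Koltchinskii and Zhilova, 2021).

The closest work is that of Emelianov and Perrot (2024). They remove the dimension from (1) for binary linear classifiers, whose perturbed margins are Gaussian. For the general Lipschitz models of Mangold et al., we know of no earlier improvement of the exponent in (1).

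## 2 Preliminaries

We use the setting of Mangold et al. (2023). A dataset $D$ has $n$ records $(x_i,s_i,y_i)$, made of features, a sensitive attribute and a label. Models are indexed by a closed convex set $\mathcal H\subseteq\mathbb R^p$ with the Euclidean norm. A model $h$ predicts the label with the largest score $h(x,y)$, and ties are broken at random. Its margin is $\rho(h,x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$.

**Assumption 2.1.** For each $(x,y)$ there is $L_{x,y}>0$ such that the *normalized margin* $f_{x,y}(h)=\rho(h,x,y)/L_{x,y}$ is $1$-Lipschitz on $\mathcal H$.

We write $f_i=f_{x_i,y_i}$. The margins are *$\beta$-smooth* if each $f_{x,y}$ extends to a $1$-Lipschitz function on $\mathbb R^p$ with a $\beta$-Lipschitz gradient. The value $\beta=\infty$ stands for Assumption 2.1 alone.

Our algorithm may be given a finite family $\mathcal U$ of normalized margins, possibly empty, that does not depend on $D$. The *inputs are known* if $\mathcal U$ contains every $f_{x,y}$. This can be arranged whenever the features read by the model take finitely many values.

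The loss $\ell$ is $\Lambda$-Lipschitz and $\mu$-strongly convex on $\mathcal H$, and $h^*$ minimizes $\frac1n\sum_i\ell(h;x_i,s_i,y_i)$.

### 2.1 Fairness

For a nonempty set $E$ of records, let $\mathrm{Acc}_E(h)$ be the accuracy of $h$ on $E$, and let $\chi_E=\frac1{|E|}\sum_{i\in E}1/|f_i(h^*)|$. For a partition of $D$ into groups $D_k$, we consider fairness levels and constants

$$F_k(h)=C_k^0+\sum_{k'}C_k^{k'}\mathrm{Acc}_{D_{k'}}(h),\qquad \chi_k=\sum_{k'}|C_k^{k'}|\,\chi_{D_{k'}},\tag{2}$$

with coefficients that do not depend on $h$. This covers equalized odds, equality of opportunity, accuracy parity and binary demographic parity (Mangold et al., 2023, Appendix A).

### 2.2 Differential Privacy

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(O)\le e^\epsilon Q(O)+\delta$ and $Q(O)\le e^\epsilon P(O)+\delta$ for all events $O$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-close on neighboring datasets, that is, datasets differing in one record. It is $\frac{\epsilon^2}2$-zCDP if their Rényi divergence of each order $a>1$ is at most $a\epsilon^2/2$ (Bun and Steinke, 2016). Throughout, $\epsilon\le1$.

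We use three standard facts (Dwork and Roth, 2014; Bun and Steinke, 2016).

- *Gaussian mechanism.* For $\epsilon<1$, adding Gaussian noise of standard deviation at least $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.
- *Composition.* If each of $N$ adaptive steps has $(\epsilon_0,0)$-close conditional laws, with $\epsilon_0\le 1$, then the transcripts are $(\epsilon_0\sqrt{2N\log(1/\delta)}+2N\epsilon_0^2,\ \delta)$-close.
- *Group privacy.* Changing $r$ records gives $(r\epsilon,re^{r\epsilon}\delta)$-close laws under DP, and Rényi divergences at most $ar^2\epsilon^2/2$ under zCDP.

The minimizer $h^*$ has sensitivity at most $\Delta=2\Lambda/(\mu n)$. Indeed, adding the strong convexity inequalities at the minimizers $h,h'$ of neighboring datasets gives $\mu\|h-h'\|^2\le\frac{2\Lambda}n\|h-h'\|$. We set

$$b=\frac\Delta\epsilon,\qquad \tau=b\,\max\Big\{1,\ \min\big\{p^{1/4},\ \beta b\sqrt p\big\}\Big\}.$$

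Thus (1) reads $\widetilde O(\chi_kb\sqrt p)$, whereas $\tau\le bp^{1/4}$, with equality when $\beta=\infty$.

The notation $\widetilde O$ hides factors polylogarithmic in $n,p,|\mathcal U|,1/\epsilon,1/\delta$ and $1/\zeta$, where $\zeta$ is a failure probability. The letters $c,C$ denote positive absolute constants, which may change between statements.

## 3 Tangent Planes and Sensitivity

Here we replace each margin of $h^*$ by a nearby number of much lower sensitivity. The first step is a classical regularization whose constants do not depend on the dimension. Appendix A recalls its proof.

**Lemma 3.1 (Lasry and Lions, 1986).** *Let $f$ be $1$-Lipschitz on a closed convex subset of $\mathbb R^p$, and let $\alpha>0$. There is a $1$-Lipschitz function $g$ on $\mathbb R^p$, with a $\frac1\alpha$-Lipschitz gradient, such that $|g-f|\le\alpha$ on that subset.*

Smoothing alone does not help, since $g(h^*)$ may still have sensitivity $\Delta$. We consider instead

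$$\mathrm{Tan}_g(h,u)=g(h)+\langle\nabla g(h),u-h\rangle .$$

**Lemma 3.2 (Stability of tangent planes).** *Let $g$ be $1$-Lipschitz with a $\bar\beta$-Lipschitz gradient, and let $\|h-h'\|\le\Delta$. Let $u=h+\sigma\xi$, where $\xi$ is a standard Gaussian vector. Each of the following holds with probability at least $1-\delta'$:*

$$|\mathrm{Tan}_g(h,u)-g(h)|\le\sigma\sqrt{2\log(2/\delta')},$$

$$|\mathrm{Tan}_g(h',u)-\mathrm{Tan}_g(h,u)|\le\bar\beta\Delta\Big(\frac\Delta2+\sigma\sqrt{2\log(2/\delta')}\Big).$$

*Proof.* The first difference is $\sigma\langle\nabla g(h),\xi\rangle$, a centered Gaussian with standard deviation at most $\sigma$. The second equals

$$\big[g(h')+\langle\nabla g(h'),h-h'\rangle-g(h)\big]+\sigma\langle\nabla g(h')-\nabla g(h),\xi\rangle .$$

The bracket is at most $\bar\beta\Delta^2/2$ in absolute value. The last term is a centered Gaussian with standard deviation at most $\sigma\bar\beta\Delta$. ∎

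The point $u$ is at distance about $\sigma\sqrt p$ from $h$, but the dimension does not appear in Lemma 3.2. The reason is that the two neighboring datasets are fixed before the noise is drawn.

These lemmas explain the exponent $1/4$. Smoothing at scale $\alpha$ costs an error $\alpha$ and, with $\sigma\approx b$, lowers the sensitivity from $\Delta$ to about $\Delta b/\alpha$. Fitting $p$ parameters privately to numbers of that sensitivity costs about $b^2\sqrt p/\alpha$. The two errors are equal at $\alpha=bp^{1/4}$.

## 4 A Fourth-Root Bound on Relative Fairness

### 4.1 Fitting a Private Model to Stable Values

The tangent values all move a little when one record changes, and the margin function of that record changes arbitrarily. The next lemma handles both effects.

Let $\mathcal N$ be a finite set. A *list* consists of $\bar n$ pairs $(f_i,v_i)$, with $f_i:\mathcal N\to\mathbb R$ and $v_i\in\mathbb R$. Two lists are *$\eta$-adjacent* if, for all indices but one, $f_i=f_i'$ and $|v_i-v_i'|\le\eta$.

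**Lemma 4.1.** *Let $\alpha,\eta>0$ and $P=\log(2|\mathcal N|)$. There is an algorithm from lists to $\mathcal N$ with the following properties.*

1. *Its output laws on $\eta$-adjacent lists are $(\epsilon,\delta)$-close.*
2. *Suppose that some $o^*\in\mathcal N$ has $|f_i(o^*)-v_i|\le\alpha$ for all $i$. Then, with probability at least $1-\zeta$, the output $\hat o$ satisfies*
$$|f_i(\hat o)-v_i|\le7\alpha+\widetilde O(\eta\sqrt P/\epsilon)$$
*for all but $\widetilde O(P/\epsilon)$ indices.*

*The hidden factors are polylogarithmic in $\bar n,P,1/\delta,1/\zeta$.*

*Proof.* (Sketch) We combine boosting for queries (Dwork et al., 2010) with private smooth boosting (Bun et al., 2020). Each round samples $\widetilde O(P)$ entries, perturbs their values, and fits a candidate with the exponential mechanism (McSherry and Talwar, 2007). Composition pays for the small changes, and subsampling pays for the arbitrary one. The complete proof is in Appendix B. ∎

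### 4.2 Preserving Margins and Fairness

Our main upper bound controls the margins record by record.

**Theorem 4.2.** *There is an $(\epsilon,\delta)$-DP algorithm whose output $\hat h\in\mathcal H$ satisfies, with probability at least $1-\zeta$,*

$$|f(\hat h)-f(h^*)|\le\widetilde O(\tau)$$

*for every $f\in\mathcal U$, and for $f=f_i$ for all but $\widetilde O(p/\epsilon)$ records $i$.*

*Proof.* **Construction.** Any two datasets differ in at most $n$ records. Hence all possible minimizers lie in a data-independent ball of radius $n\Delta$. Let $\mathcal N\subseteq\mathcal H$ be a $\Delta$-net of the intersection of this ball with $\mathcal H$, with $|\mathcal N|\le(3n)^p$.

List $f_1,\dots,f_n$, followed by $N$ copies of each function of $\mathcal U$, so that $\bar n=n+N|\mathcal U|$. Choose $N$ larger than the number of exceptions in our application of Lemma 4.1 below. That number is polylogarithmic in $\bar n$, so $N=\widetilde O(p/\epsilon)$ suffices.

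Let $\bar\beta=\tau/(b^2\sqrt p)$. If $\beta b\sqrt p\le p^{1/4}$, then $\beta\le\bar\beta$, and we let $g_i$ be the smooth extension of $f_i$. Otherwise $\bar\beta=1/\tau$, and we obtain $g_i$ from Lemma 3.1 at scale $\tau$. In both cases $g_i$ depends only on $f_i$, is $1$-Lipschitz, has a $\bar\beta$-Lipschitz gradient, and is within $\tau$ of $f_i$. Set

$$\sigma=b\sqrt{8\log(4/\delta)},\qquad\alpha=2\tau+\sigma\sqrt{2\log(4\bar n/\zeta)},\qquad\eta=\bar\beta\Delta\Big(\frac\Delta2+\sigma\sqrt{2\log(6\bar n/\delta)}\Big).$$

The algorithm has three steps.

1. Draw $u=h^*+\sigma\xi$.
2. Compute $v_i=\mathrm{Tan}_{g_i}(h^*,u)$ for all $i\le\bar n$.
3. Run Lemma 4.1 on the list $(f_i,v_i)$ with parameters $(\epsilon/2,\delta/3,\zeta/2)$, and return its output.

**Privacy.** Fix neighbors $D,D'$ and a set $O$ of outputs. Let $q(u)$ and $q'(u)$ be the probabilities of $O$ when Steps 2 and 3 are run on $D$ and on $D'$ with the same $u$.

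The two lists share all functions but one. By Lemma 3.2 and a union bound, they are $\eta$-adjacent, except with probability $\delta/3$ over $u$ drawn from $D$. When they are adjacent, $q(u)\le\phi(u)+\delta/3$, where $\phi=\min\{1,e^{\epsilon/2}q'\}$. Step 1 is $(\epsilon/2,\delta/3)$-DP and $\phi$ takes values in $[0,1]$. Therefore

$$\mathbb E_Dq(u)\le\mathbb E_D\phi(u)+\tfrac{2\delta}3\le e^{\epsilon/2}\,\mathbb E_{D'}\phi(u)+\delta\le e^\epsilon\,\mathbb E_{D'}q'(u)+\delta .$$

**Accuracy.** By Lemma 3.2, with probability at least $1-\zeta/2$ we have $|v_i-f_i(h^*)|\le\alpha-\tau$ for all $i$. The net point $o^*$ closest to $h^*$ then meets the hypothesis of Lemma 4.1, because $\Delta\le\tau$.

Since $\bar\beta\Delta b=\epsilon\tau/\sqrt p$, we have $\eta\sqrt P/\epsilon=\widetilde O(\tau)$. Also $\alpha=\widetilde O(\tau)$. So the claimed inequality holds for all but $\widetilde O(p/\epsilon)$ entries. Each function of $\mathcal U$ has more copies than there are exceptions, so it satisfies the inequality. ∎

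The fairness bound follows from the margin argument of Mangold et al. (2023).

**Corollary 4.3.** *With probability at least $1-\zeta$, for all partitions and all fairness levels of the form (2) simultaneously,*

$$|F_k(\hat h)-F_k(h^*)|\le\widetilde O\Big(\chi_k\,\tau+\sum_{k'}|C_k^{k'}|\frac{p}{|D_{k'}|\,\epsilon}\Big),\qquad\text{where }\tau\le\frac{2\Lambda p^{1/4}}{\mu n\epsilon}.$$

*If the inputs are known, the second term can be dropped. If $D$ is an i.i.d. sample, the same statements hold for the population versions of $F_k$ and $\chi_k$, with $|D_{k'}|$ replaced by $n$ times the probability of group $k'$.*

*Proof.* Let $\bar\tau$ and $B$ be the radius and the number of exceptions in Theorem 4.2. With known inputs, $B=0$. If record $i$ is not an exception and $|f_i(h^*)|>\bar\tau$, its margin keeps its sign. By Markov's inequality, at most a fraction $\chi_E\bar\tau$ of a set $E$ has $|f_i(h^*)|\le\bar\tau$. Hence

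$$|\mathrm{Acc}_E(\hat h)-\mathrm{Acc}_E(h^*)|\le\chi_E\bar\tau+B/|E|,$$

and we sum over the groups.

With known inputs, this argument applies to any distribution. Otherwise, consider the sets $\{(x,y):|f_{x,y}(o)-f_{x,y}(o')|>\bar\tau+\Delta\}$ for $o,o'\in\mathcal N$. By Chernoff's bound, with probability at least $1-\zeta$, each such set containing at most $B$ records has mass at most $(2B+8\log(|\mathcal N|^2/\zeta))/n$. Apply this to $(\hat h,o^*)$, repeat the argument with radius $\bar\tau+2\Delta$, and replace $\zeta$ by $\zeta/2$. ∎

With known inputs, the bound does not involve the group sizes, just like (1). With arbitrary inputs and groups of size $\Theta(n)$, it improves on (1) once $\chi_k\Lambda/\mu\gg\sqrt p$. For smooth margins, $\tau$ is free of the dimension as long as $\beta b\sqrt p\le1$.

## 5 Tightness of the Bound

Our lower bounds use binary labels, two groups $D_0,D_1$, and accuracy parity $F_1=\mathrm{Acc}_{D_1}-\mathrm{Acc}_D$. An algorithm is *proper* if it outputs a model of $\mathcal H$. Unless we say so, algorithms may output any classifier. We assume that $p\ge C$ and $n\ge2p/\epsilon$.

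**Definition 5.1.** A margin $\gamma$ is *unsafe for $m$ records* against a family of algorithms if there are a model class and a loss as in Section 2, with $L_{x,y}=1$, that have the following property. For every algorithm of the family and every integer $n_1\in[m,n/2]$, there is a dataset with $|D_1|=n_1$ on which:

1. $h^*$ has margin at least $\gamma$ on $m$ records of $D_1$, and at least $n\gamma$ on all other records;
2. every model of $\mathcal H$ classifies $D_0$ correctly;
3. the algorithm misclassifies at least $m/1000$ records of $D_1$ in expectation.

On such a dataset, $h^*$ is perfectly accurate and fair. Since $F_1=(1-n_1/n)(\mathrm{Acc}_{D_1}-\mathrm{Acc}_{D_0})$, we have

$$\chi_1\le\frac m{n_1\gamma}+\frac2{n\gamma}\le\chi:=\frac{2m}{n_1\gamma},$$

and a proper algorithm satisfies

$$\mathbb E\,|F_1(\hat h)-F_1(h^*)|\ge\frac m{2000\,n_1}=\frac{\chi\gamma}{4000}.\tag{3}$$

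An improper algorithm can only restore parity by losing accuracy. Indeed, $1-\mathrm{Acc}_{D_1}=-F_1+(1-\mathrm{Acc}_D)$, so its expected unfairness and its expected error sum to at least $\chi\gamma/2000$.

### 5.1 The Fourth Root is Optimal

**Theorem 5.2.** *Let $\beta\in[0,\infty]$, $\delta\le\epsilon/10^4$ and $1\le m\le cp/\epsilon$. The margin $c\tau$ is unsafe for $m$ records against $(\epsilon,\delta)$-DP algorithms. The model class has $\beta$-smooth margins and known inputs, with $|\mathcal U|\le2p+2$.*

*Proof.* (Sketch) We place $h^*$ at a random vertex of a cube of side about $b$. Moving a normalized Hadamard coefficient by a constant requires flipping about $\sqrt p$ coordinates, which is a Euclidean distance of about $bp^{1/4}$. The signs of these coefficients can thus be expressed with that margin. An accurate classifier would allow a reconstruction attack (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008). The geometry is that of the standard example showing that Talagrand's inequality on the cube needs convexity (see Ledoux and Talagrand, 1991). The complete proof is in Appendix D. ∎

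By varying $m$ and $n_1$, we obtain every value of $\chi$ with $C/n\le\chi\tau\le1$, up to a constant. Corollary 4.3 and (3) therefore determine the optimal guarantee in this range. For known inputs with $|\mathcal U|$ polynomial in $n$, the best worst-case change in accuracy parity of a proper private algorithm, over datasets with $\chi_1\le\chi$, is $\widetilde\Theta(\chi\tau)$. Under Assumption 2.1 alone, this is

$$\widetilde\Theta\Big(\chi\,\frac{\Lambda\,p^{1/4}}{\mu n\epsilon}\Big).$$

The radius in Theorem 4.2 is also optimal when a small constant fraction of exceptions is allowed (Remark D.1).

### 5.2 Concentrated Privacy Requires the Square Root

**Theorem 5.3.** *Let $1\le m\le cp/\epsilon$. The margin $cb\sqrt p$ is unsafe for $m$ records against $\frac{\epsilon^2}2$-zCDP algorithms. The model class has known inputs, with $|\mathcal U|\le2p+2$.*

*Proof.* (Sketch) We replace the cube by a packing of a ball and use the mutual information method of Bun and Steinke (2016). See Appendix E. ∎

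The output perturbation of Mangold et al. is $\epsilon_0^2/2$-zCDP with $\epsilon_0=\epsilon/\sqrt{2\log(1.25/\delta)}$. Applied at level $\epsilon_0$, Theorem 5.3 shows that their bound is optimal up to a constant, in expectation, among algorithms with this guarantee. The improvement of Section 4 thus depends on allowing $\delta>0$.

### 5.3 Arbitrary Inputs Require the Additive Term

**Theorem 5.4.** *Let $\delta\le c\epsilon/\sqrt p$ and $\sqrt p/\epsilon\le m\le cp/(\epsilon\log p)$. The margin $cb\,p^{3/4}/\sqrt{m\epsilon}$ is unsafe for $m$ records against proper $(\epsilon,\delta)$-DP algorithms.*

*Consequently, let $p^{1/4}\sqrt{\log p}\le A\le c\sqrt p$. Suppose that every model class and loss admit such an algorithm with*

$$\mathbb E\,|F_1(\hat h)-F_1(h^*)|\le A\,\chi_1b+\frac B{n_1\epsilon}$$

*on all datasets with $|D_1|=n_1\le n/2$. Then $A^2B\ge cp^{3/2}$.*

*Proof.* (Sketch) We correlate the inputs with $h^*$, which increases their margin. A fingerprinting argument (Bun et al., 2014; Dwork et al., 2015) shows that a private algorithm cannot exploit this correlation. See Appendix F. ∎

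In particular, $A=\widetilde O(p^{1/4})$ forces $B=\widetilde\Omega(p)$, which is the additive term of Corollary 4.3.

## 6 Conclusion

On known inputs, the optimal dependence on the dimension in the bound of Mangold et al. is $p^{1/4}$ under approximate privacy and $\sqrt p$ under concentrated privacy. On arbitrary inputs, the fourth root is available at an additive cost that is optimal up to logarithms.

Our algorithm takes time exponential in $p$, and we have not optimized its logarithmic factors. An efficient version is a natural next goal. Also, like (1), our optimal rate is a worst case over group sizes. The optimal rate for each fixed group size remains open, as does the question of whether the whole curve $A^2B=\widetilde\Theta(p^{3/2})$ can be attained.

## A Proof of Lemma 3.1

Extend $f$ to $\mathbb R^p$ by composing it with the projection onto its domain. Define

$$\phi(w)=\inf_{w'}\Big\{f(w')+\frac{\|w-w'\|^2}{4\alpha}\Big\},\qquad g(h)=\sup_w\Big\{\phi(w)-\frac{\|h-w\|^2}{2\alpha}\Big\}.$$

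Both functions are envelopes of translates of a $1$-Lipschitz function, so they are $1$-Lipschitz. Optimizing over the distance gives $f-\alpha\le\phi\le f$ and $\phi\le g\le\phi+\alpha/2$. Hence $|g-f|\le\alpha$.

The function $g+\|\cdot\|^2/(2\alpha)$ is a supremum of affine functions, so it is convex. Likewise, $\phi_0=\phi-\|\cdot\|^2/(4\alpha)$ is concave. Moreover,

$$g(h)-\frac{\|h\|^2}{2\alpha}=\sup_w\Big\{\phi_0(w)-\frac{\|w-2h\|^2}{4\alpha}\Big\}$$

is concave, as a partial supremum of a jointly concave function. A function that is both semiconvex and semiconcave with constant $1/\alpha$ has a $\frac1\alpha$-Lipschitz gradient (Cannarsa and Sinestrari, 2004, Section 3.3). ∎

## B Proof of Lemma 4.1

**The algorithm.** Let $T$ be the smallest odd integer at least $4\log(e\bar n)$, and set

$$I=\Big\lceil64\log\frac{4T|\mathcal N|}\zeta\Big\rceil,\quad M=\Big\lceil\frac{30IT}\epsilon\Big\rceil,\quad\kappa=\frac{18\eta T\sqrt{IT\log(2/\delta)}}\epsilon,\quad\theta=\alpha+\kappa\log\frac{4IT}\zeta .$$

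We prove the lemma with radius $7\theta$ and $3M$ exceptions. If $\bar n\le M$, output a fixed element of $\mathcal N$. Otherwise, define the penalties

$$\psi_i(o)=\min\big\{1,\ (|f_i(o)-v_i|/\theta-2)_+\big\}.$$

For $t=1,\dots,T$:

1. Let $\Psi_i=\sum_{t'<t}\psi_i(o_{t'})$ and $w_i=1/(1+e^{\lambda-\Psi_i})$, where $\lambda$ is the unique number such that $\sum_iw_i=M$.
2. Draw $I$ independent samples. Each is a pair $(f_i,v_i+\text{noise})$, where $i$ has law $w/M$ and the noise is Laplace with scale $\kappa$.
3. Say that $o$ *violates* a sample $(f,v)$ if $|f(o)-v|>\theta$. Choose $o_t\in\mathcal N$ with probability proportional to $\exp(-\text{number of violations})$.

Finally, let $\bar v_i$ be the median of $f_i(o_1),\dots,f_i(o_T)$. Output $\hat o$ with probability proportional to $e^{-\epsilon V(o)/8}$, where $V(o)=\#\{i:|f_i(o)-\bar v_i|>4\theta\}$.

**Privacy when one entry is replaced.** Suppose that two lists differ only at index $i_0$. Condition on $o_1,\dots,o_{t-1}$. The weights with $i\ne i_0$ change only through $\lambda$, so they all move in the same direction. Hence $\sum_{i\ne i_0}\min\{w_i,w_i'\}\ge M-1$. The two laws of a sample therefore share a common component of mass $1-1/M$.

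Changing one sample changes the probability of each value of $o_t$ by a factor at most $e^2$. So switching the law of one sample changes this probability by a factor at most $1+e^2/M$. Over all $IT$ samples, the factor is at most $e^{\epsilon/4}$.

Given $o_1,\dots,o_T$, the count $V$ changes by at most one, so the last step costs $\epsilon/4$. The output laws are thus $(\epsilon/2,0)$-close.

**Privacy when all values are shifted.** Suppose that two lists have the same functions, and values within $\eta$. Given the past, each $\Psi_i$ changes by at most $T\eta/\theta\le T\eta/\kappa$. By monotonicity, so does $\lambda$. As $\log w_i$ is $1$-Lipschitz in $\Psi_i-\lambda$, it changes by at most $2T\eta/\kappa$.

Including the Laplace noise, each sample has $(\epsilon_0,0)$-close conditional laws, with

$$\epsilon_0=\frac{3T\eta}\kappa=\frac\epsilon{6\sqrt{IT\log(2/\delta)}}.$$

The choices of $o_t$ and $\hat o$ use only the samples and the common functions. By composition, the output laws are $(\epsilon/2,\delta/2)$-close.

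Two $\eta$-adjacent lists are linked by one change of each kind. Since $e^{\epsilon/2}\delta/2\le\delta$, the first claim follows.

**Accuracy of each round.** With probability at least $1-\zeta/4$, all Laplace variables are at most $\theta-\alpha$ in absolute value. In that case $o^*$ violates no sample, and any $o$ violates each sample whose index has $\psi_i(o)>0$.

Call $o$ *bad* in a round if the indices with $\psi_i(o)>0$ have total weight above $M/8$. By Chernoff's bound, the probability that fewer than $I/16$ samples come from these indices is at most $e^{-I/64}$. A candidate with at least $I/16$ more violations than $o^*$ is chosen with probability at most $e^{-I/16}$. Since $2T|\mathcal N|e^{-I/64}\le\zeta/2$, with probability at least $1-3\zeta/4$ no bad candidate is ever chosen. Then

$$\sum_iw_i\,\psi_i(o_t)\le M/8\quad\text{in every round.}\tag{4}$$

**Accuracy of the output.** Consider the potential

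$$\Phi(\Psi)=\min_\lambda\Big\{M\lambda+\sum_i\log(1+e^{\Psi_i-\lambda})\Big\}.$$

The minimizer is the $\lambda$ of Step 1. Taking $\lambda=\log(\bar n/M)$ shows that $\Phi(0)\le M\log(e\bar n)\le MT/4$. Keeping $\lambda$ fixed and using (4), one round increases $\Phi$ by at most

$$\sum_i\log\big(1+w_i(e^{\psi_i(o_t)}-1)\big)\le(e-1)M/8<M/4 .$$

So $\Phi<MT/2$ after the last round. On the other hand, $\Phi(\Psi)$ is at least the sum of any $M$ coordinates of $\Psi$. Hence fewer than $M$ indices end with $\Psi_i\ge T/2$.

For every other index, most rounds have $|f_i(o_t)-v_i|<3\theta$, so $|\bar v_i-v_i|\le3\theta$. In particular, $V(o^*)\le M$. With probability at least $1-\zeta/4$,

$$V(\hat o)\le M+\frac8\epsilon\log\frac{4|\mathcal N|}\zeta\le2M .$$

Thus $|f_i(\hat o)-v_i|\le7\theta$ for all but $3M$ indices. ∎

## C A Common Construction for the Lower Bounds

**Model and loss.** Let $\mathcal H$ be the centered ball of radius $\Lambda/(2\mu)$. A feature vector is a pair $x=(q,x')$, where the model reads the input $q$, and $x'$ lies in the unit ball of $\mathbb R^p$. The loss is

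$$\ell(h;x,s,y)=\frac\mu2\Big\|h-\frac\Lambda{2\mu}x'\Big\|^2.$$

It is $\mu$-strongly convex and $\Lambda$-Lipschitz on $\mathcal H$, and $h^*=\frac\Delta4\sum_ix_i'$.

Each input $q$ has a $1$-Lipschitz function $g_q$. The score is $h(x,y)=y\,g_q(h)/2$ for $y=\pm1$, so the margin is $y\,g_q(h)$. A special input $\bot$ has $g_\bot\equiv n\gamma$, where $\gamma$ is the target margin.

**Datasets.** Records are of three kinds.

- An *anchor* has input $\bot$, label $+1$ and any $x'$, and lies in $D_0$.
- A *probe* $(q,y)$ has input $q$, label $y$ and $x'=0$, and lies in $D_1$.
- A *filler* has input $\bot$, label $+1$ and $x'=0$, and lies in either group.

We use at most $p/\epsilon\le n/2$ anchors. Let $r=\lfloor1/\epsilon\rfloor$. We reserve $m$ positions of $D_1$ and split them into $J=\lceil m/r\rceil$ *blocks* of size at most $r$. Each block holds copies of one random record. The blocks are i.i.d. given a latent variable, which also determines the anchors. All other positions hold fillers.

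Condition 2 of Definition 5.1 always holds. Condition 1 holds when $h^*$ has margin at least $\gamma$ on all probes. We establish Condition 3 on average over the dataset, which implies it for some dataset.

**From fresh probes to training probes.** Under $(\epsilon,\delta)$-DP, changing $r$ records gives $(1,\delta_1)$-close laws, with $\delta_1=e\delta/\epsilon$. Let $\pi$ be the probability that a fresh draw from the law of the blocks is a misclassified probe. If a block is resampled before training, its original content becomes such a fresh draw. Hence, for each block,

$$\mathbb P(\text{the block holds a misclassified probe})\ge\pi/e-\delta/\epsilon.\tag{5}$$

**Separating two sets.** Let $Z^+,Z^-$ be nonempty sets at distance at least $R$. Apply Lemma 3.1 at scale $R/4$ to $R/2-\mathrm{dist}(\cdot,Z^+)$, and multiply the result by $\min\{1,\beta R/4\}$. This gives a $1$-Lipschitz function $g$ with a $\beta$-Lipschitz gradient such that

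$$\pm g\ge\min\{R/4,\ \beta R^2/16\}\quad\text{on }Z^\pm.\tag{6}$$

## D Proof of Theorem 5.2

**The instance.** Let $d$ be the largest power of two with $d\le p$, and identify $\mathbb R^d$ with the first $d$ coordinates. Let $Q$ be an orthogonal $d\times d$ matrix with entries $\pm1/\sqrt d$.

Draw $z$ uniformly from $\{\pm1\}^d$, and set $t=Qz$. For each $i\le d$, use $r$ anchors with $x'=z_ie_i$. Then $h^*=az$, with $a=r\Delta/4\ge b/8$.

The inputs other than $\bot$ are $j=1,\dots,d$. Let

$$Z_j^\pm=\{az':z'\in\{\pm1\}^d,\ \pm(Qz')_j\ge1/50\}.$$

A point of $Z_j^+$ and a point of $Z_j^-$ differ in at least $\sqrt d/50$ coordinates. So the two sets are at distance at least $R=ad^{1/4}/4$.

They can be separated as in (6), or with margin $a/50$ by the linear function $h\mapsto(Qh)_j$. Let $g_j$ be the better of these two choices. Its margin is at least $\gamma=c\tau$.

Each block holds the probe $(j,y)$ with probability

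$$P_z(j,y)=\frac{(y\,t_j-1/50)_+^2}{2d},$$

and a filler otherwise. These probabilities sum to at most $1/2$, because $\|t\|^2=d$. Every probe that can occur has margin at least $\gamma$ under $h^*$. Our assumptions on $m$ and $p$ give $J\le d/10^4$.

Let $\hat y\in\{\pm1\}^d$ be the predictions of the private classifier on the features $(j,0)$.

**Step 1: each coordinate of $z$ stays hidden.** Flipping $z_i$ moves $t$ by $2$ in Euclidean norm. It therefore moves the vector $(\sqrt{P_z(j,y)})_{j,y}$ by at most $\sqrt{2/d}$. The square root of the filler probability moves by at most as much, since $w\mapsto\sqrt{1-w^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$.

So the squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ is at most $4/d$ for one block, and at most $4J/d$ for all blocks together. Their total variation distance is at most $\sqrt{4J/d}\le0.02$.

Fix the other coordinates $z_{-i}$, and let $P_\pm$ be the law of $\hat y$ when $z_i=\pm1$. Flipping $z_i$ also changes $r$ anchors, so $P_+$ and $P_-$ are $(1,0.021)$-close. Let

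$$\bar z_i=\mathbb E[z_i\mid\hat y,z_{-i}]=\frac{P_+(\hat y)-P_-(\hat y)}{P_+(\hat y)+P_-(\hat y)},\qquad\vartheta=\frac{e-1}{e+1}.$$

Conditionally on $z_{-i}$,

$$\mathbb E(|\bar z_i|-\vartheta)_+=\frac1{e+1}\sum_{\hat y}\big[(P_+-eP_-)_++(P_--eP_+)_+\big]\le\frac{0.042}{e+1}.$$

Since $\bar z_i^2\le\vartheta^2+2(|\bar z_i|-\vartheta)_+$ and $\vartheta^2<0.214$, we get $\mathbb E\bar z_i^2\le1/4$. As $\|Q^\top\hat y\|^2=d$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle t,\hat y\rangle=\sum_i\mathbb E\big[\bar z_i\,(Q^\top\hat y)_i\big]\le d/2 .$$

**Step 2: many signs are wrong.** Let $W=\{j:\hat y_jt_j<0\}$, so that $\langle t,\hat y\rangle=\sum_j|t_j|-2\sum_{j\in W}|t_j|$. A Rademacher sum of unit variance has expected absolute value at least $1/\sqrt2$ (Szarek, 1976). Therefore

$$\mathbb E\,\frac1d\sum_{j\in W}|t_j|\ge\frac12\Big(\frac1{\sqrt2}-\frac12\Big)>0.103 .\tag{7}$$

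A fresh draw is a misclassified probe with probability

$$\pi=\mathbb E\,\frac1{2d}\sum_{j\in W}(|t_j|-1/50)_+^2 .$$

By Cauchy–Schwarz, the left side of (7) is at most $1/50+\sqrt{2\pi}$. Hence $\pi\ge0.0034$. By (5), each block holds a misclassified probe with probability at least $0.0034/e-10^{-4}>10^{-3}$. ∎

**Remark D.1.** Instead of the random blocks, use $\lfloor n/(2d)\rfloor$ copies of the probe $(j,+1)$ for each $j$. These records do not depend on $z$, so (7) still holds. By Cauchy–Schwarz, the expected fraction of inputs with $j\in W$ and $|t_j|\ge1/50$ is at least $0.083^2$. Every proper $(\epsilon,\delta)$-DP algorithm therefore moves the margins of at least $n/1000$ records by at least $c\tau$, in expectation.

## E Proof of Theorem 5.3

By a volume comparison, the unit ball contains $2^p$ points at mutual distance at least $1/2$. Index them as $x'_z$, for $z\in\{\pm1\}^p$. Draw $z$ uniformly, and use $n_0=\lfloor\sqrt p/(4\epsilon)\rfloor$ anchors equal to $x'_z$.

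The possible values of $h^*$ are at mutual distance at least $R=n_0\Delta/8\ge b\sqrt p/64$. For each $j\le p$, (6) with $\beta=\infty$ gives a function $g_j$ such that $z_j\,g_j(h^*)\ge R/4$ for every $z$. Each block holds the probe $(j,z_j)$ for a uniform $j$. Our assumptions give $J\le p/32$.

Given the blocks, any two datasets differ in at most $n_0$ records. Their output laws have Kullback–Leibler divergence at most $n_0^2\epsilon^2/2\le p/32$, and by convexity this bounds the conditional mutual information. With $\hat y$ as before,

$$\mathrm I(z;\hat y)\le \mathrm I(z;\text{blocks})+\mathrm I(z;\hat y\mid\text{blocks})\le J\log2+p/32\le p/16 .$$

The coordinates of $z$ are independent, so $\sum_j\mathrm I(z_j;\hat y)\le p/16$. By Pinsker's and Jensen's inequalities, a fresh probe is misclassified with probability at least $1/2-\sqrt{1/32}>0.32$.

Resampling a block gives output laws $P,P'$ whose Rényi divergence of order two is at most $r^2\epsilon^2\le1$. By Cauchy–Schwarz, $P'(O)^2\le e\,P(O)$ for every event $O$. Averaging and using Jensen's inequality, each block is misclassified with probability at least $0.32^2/e>10^{-3}$. ∎

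## F Proof of Theorem 5.4

**The instance.** We have $m\epsilon\le J\le3m\epsilon$. Let $\nu=\sqrt p/(1000J)$. Our assumptions give $\nu\le10^{-3}$, $J\le p$ and $\nu^2p\ge10^4\log p$.

Draw $\omega$ uniformly from $[-1,1]^p$. Given $\omega$, draw $z,q^1,\dots,q^J\in\{\pm1\}^p$ with all coordinates independent, $\mathbb Ez_i=\omega_i$ and $\mathbb Eq^l_i=\nu\omega_i$. Use $r$ anchors with $x'=z_ie_i$ for each $i$, so that $h^*=az$ with $a=r\Delta/4$. Block $l$ holds the probe $(q^l,+1)$. Define

$$\gamma=\frac{a\sqrt{\nu p}}{10},\qquad Z_q=\{az':z'\in\{\pm1\}^p,\ \langle q,z'\rangle\ge0.3\,\nu p\},\qquad g_q=\gamma-\mathrm{dist}(\cdot,Z_q).$$

Then $\gamma\ge cb\,p^{3/4}/\sqrt{m\epsilon}$.

For each $l$, the products $q_i^lz_i$ are i.i.d. with mean $\nu/3$. By Hoeffding's inequality, $h^*$ has margin $\gamma$ on all probes, except with probability at most $Je^{-\nu^2p/1800}\le0.01$.

Let $\hat z=\mathrm{sign}(\hat h)\in\{\pm1\}^p$. If $g_q(\hat h)\ge0$, then $a\hat z$ differs from a point of $Z_q$ in at most $\gamma^2/a^2=\nu p/100$ coordinates. Therefore

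$$\langle q,\hat z\rangle<0.28\,\nu p\quad\Longrightarrow\quad\hat h\text{ misclassifies }(q,+1).\tag{8}$$

**Bounding the correlation.** The function $\phi_i(\omega)=\mathbb E[\hat z_i\mid\omega]$ is a polynomial. Integration by parts gives $\mathbb E[2\omega_i\phi_i]=\mathbb E[(1-\omega_i^2)\,\partial_i\phi_i]$. Differentiating the likelihood of $(z,q^1,\dots,q^J)$ and summing over $i$, we obtain

$$2\,\mathbb E\langle\omega,\hat z\rangle=\sum_i\mathbb E[\hat z_i(z_i-\omega_i)]+\nu\sum_l\mathbb EV_l,\qquad V_l=\sum_i\hat z_i\,\frac{1-\omega_i^2}{1-\nu^2\omega_i^2}\,(q_i^l-\nu\omega_i).$$

For the first sum, condition on $\omega$, $z_{-i}$ and the probes. Flipping $z_i$ changes $r$ records, so it changes the output law by at most $\frac{e-1+2\delta_1}{e+1}\le0.47$ in total variation. The conditional expectation of $\hat z_i(z_i-\omega_i)$ is then at most $0.47(1-\omega_i^2)$. So the first sum is at most $0.314\,p$.

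For the second sum, define $V_l'$ like $V_l$, but with $\hat z$ computed after resampling block $l$. Given $\omega$ and this new output, $V_l'$ is a sum of $p$ independent centered terms of variance at most one. Hence $\mathbb E|V_l'|\le\sqrt p$. Since $|V_l|\le2p$, group privacy gives

$$\mathbb EV_l\le\mathbb E(V_l)_+\le e\sqrt p+2p\,\delta_1\le3\sqrt p .$$

The second term is thus at most $3\nu J\sqrt p=0.003\,p$. Altogether, $\mathbb E\langle\omega,\hat z\rangle\le0.16\,p$.

**Counting errors.** As $\langle\omega,\hat z\rangle\ge-p$, the event $\langle\omega,\hat z\rangle\le p/4$ has probability at least $0.072$. On this event, Hoeffding's inequality shows that a fresh probe satisfies the left side of (8), except with probability $e^{-0.00045\,\nu^2p}\le p^{-4}$. Hence $\pi\ge0.07$.

By (5), each block is misclassified with probability at least $0.02$. The datasets that violate the margin condition have probability at most $0.01$. So some dataset satisfies that condition and has at least $0.01\,m$ misclassified probes in expectation. This proves the first claim.

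**The trade-off.** Take $m=\lfloor c'p^{3/2}/(A^2\epsilon)\rfloor$, with $c'$ small enough that $\gamma\ge8000Ab$ and $m\le cp/(\epsilon\log p)$. The condition $m\ge\sqrt p/\epsilon$ holds when $A$ is at most a small enough multiple of $\sqrt p$. By (3) and the bound $\chi_1\le2m/(n_1\gamma)$,

$$\frac m{2000\,n_1}\le\frac{2Abm}{n_1\gamma}+\frac B{n_1\epsilon}\le\frac m{4000\,n_1}+\frac B{n_1\epsilon}.$$

Thus $B\ge m\epsilon/4000\ge cp^{3/2}/A^2$. ∎
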